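\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\St}{\mathcal{E}}
\newcommand{\Trig}{\mathcal{T}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Heavy}{\mathcal{H}}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator*{\rms}{rms}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A Phase Transition for the Consistency of Maximum Likelihood Embedding in the Hyperbolic Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse networks are often mapped by placing their nodes in the hyperbolic plane so as to maximize the likelihood of the model of Krioukov et al. We ask whether this recovers the true coordinates, up to isometry, when the node distribution is unknown. The answer depends on the temperature $T$. For $1/2\le T<1$ and nodes in an annulus, the unconstrained maximum likelihood embedding recovers all coordinates uniformly, and hence the node distribution, at polylogarithmic degree. For $T<1/2$ and subpolynomial degree no estimator can do this, because every diffeomorphism of the boundary circle is an asymptotic symmetry of the model. For $1/3<T<1/2$, consistency returns at degree $n^{1-2T}$, and this threshold is sharp up to logarithms.
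\end{abstract}

\section{Introduction}

A hyperbolic map of a network is read as a measurement. Crowded sectors are taken for communities, and networks are compared through the densities of their embedded nodes \citep{AS}. Such readings assume that the fitted coordinates approach the true ones as the network grows, apart from an isometry of the plane.

Shalizi and Asta \citep{SA} raised this question for the maximum likelihood estimator (MLE) in continuous latent space models, with the hyperbolic model of \citep{Kri} as their leading example. They proved convergence in normalized Kullback--Leibler (KL) divergence under a bound on the logits of the edge probabilities, and left the consistency of the coordinates and of the node density for later work. In the hyperbolic example the logits are unbounded, the graphs of interest are sparse, and the nodes recede to infinity as $n$ grows.

We show that both remaining questions are governed by a phase transition. Far from the origin, one can reparametrize the angle by any smooth map, shift the radii to compensate, and leave all short distances nearly unchanged. Only edges spanning a macroscopic angle can distinguish this deformation from an isometry. When their expected number $N$ stays bounded, no method can recover the coordinates (Theorem \ref{thm:neg}). Our main result is a converse: polylogarithmic $N$ and polylogarithmic degree suffice for the ordinary MLE, with no prior, penalty or constraint (Theorem \ref{thm:pos}).

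The usual comparison of the MLE with the truth cannot give this converse. That comparison concedes at least order $n$ in log-likelihood to overfitting, whereas a macroscopic deformation costs only order $N$, which can be a power of $\log n$. We compare the MLE instead with a configuration near the truth which depends on the MLE itself and is selected by a fixed point theorem.

Section \ref{sec:background} discusses earlier work. Section \ref{sec:results} gives the model and the results, and \S\ref{sec:proofs} contains all the proofs.

\section{Background}\label{sec:background}

Latent distance models entered statistics with \citep{HRH}. The hyperbolic version \citep{Kri} combines sparsity, clustering and heterogeneous degrees, and widely used embedding methods are heuristics for maximizing its likelihood \citep{BPK,Mer}.

The closest consistency theorem for a hyperbolic MLE is that of Li, Xu and Zhu \citep{LXZ}, who also estimate the curvature. Their main assumption bounds the true and the fitted distances by a constant, so that the graph is dense. Spencer and Shalizi \citep{SS} treat Euclidean models, under conditions limiting the sparsity, with an MLE restricted to a known ball. For inner-product models, uniform consistency of the MLE over a bounded parameter set is proved in \citep{LWC,TSH}. Estimators other than the MLE recover a fixed compact manifold from a random geometric graph \citep{HJM}. We know of no previous consistency theorem for the MLE in the sparse model of \citep{Kri}.

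Several ingredients below have precedents. The value $T=1/2$ is the boundary of the small-world phase in spatial networks with light-tailed degrees \citep{BKAS}, as in long-range percolation on a cycle \citep{BB}. That circle diffeomorphisms act almost isometrically near the boundary of $\HH$, with a defect given by the Schwarzian derivative, is familiar in two-dimensional gravity \citep{MSY}. Reparametrization obstructs identifiability in one-dimensional models with an \emph{unknown} link \citep{GIV}; here the link is known. Our use of locally fitted isometries follows the spirit of geometric rigidity in elasticity \citep{FJM}, and the cutoff argument in Lemma \ref{lem:linear} is Caccioppoli's.

\section{Hyperbolic Network Inference}\label{sec:results}

\subsection{Setting and Conventions}

Points of $\HH$ have polar coordinates $(r,\theta)$, and $d$ is the distance. Fix $T\in(0,1)$ and a degree scale $D=D_n=o(n)$, and put
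\[
\alpha=1/T,\qquad h=D/n,\qquad R=2\log(1/h),\qquad w_n(t)=\frac{1}{1+e^{(t-R)/(2T)}}.
\]
Node $i$ lies at $x_i^*=(R+a_i,\theta_i)$, where the $(a_i,\theta_i)$ are independent with an unknown law $P_n$. Given the positions, the edges $G_{ij}$ are independent with probabilities $p_{ij}=w_n(d(x_i^*,x_j^*))$. This conditional law is $\graph_n(x^*)$. As in \citep{SA}, the link $w_n$ is known.

When the $a_i$ are bounded, a typical edge spans an angle of order $h$, degrees are of order $D$, and the expected number of edges spanning an angle of order one is of order
\[
N=n^2h^{\alpha}.
\]
An estimator is \textbf{consistent} if, after a suitable isometry is applied to it, the largest error in any radius or angle tends to zero in probability. All limits are as $n\to\infty$.

\subsection{Axioms on the node distribution}

\begin{defn}
The laws $P_n$ are \textbf{regular} with width $B=B_n\ge1$ when:
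\begin{enumerate}
\item $|a|\le B$ almost surely;
\item $\theta$ has a density $q_n$ lying between two positive constants;
\item $q_n(\theta)\,\EE[e^{-\alpha a/2}\mid\theta]=c_n\zeta(\theta)$ for some numbers $c_n$ and a fixed positive $\zeta\in C^\infty$.
\end{enumerate}
\end{defn}

This is a nonparametric class. Angles need not be uniform, and radii may depend on angles. For a smooth orientation-preserving diffeomorphism $f$ of the circle, define
\[
\Phi_f(r,\theta)=\big((r-\log f'(\theta))_+,\ f(\theta)\big).
\]
For large $n$, $\Phi_f$ carries a fixed regular law to another fixed regular law.

\subsection{An example in the literature}

In \citep{Kri} the angle is uniform, and the radius is independent of it with density proportional to $\sinh((\gamma-1)r/2)$ on $[0,R]$. The degrees then follow a power law with exponent $\gamma$. Conditioned on $a\ge-B_n$, this law is regular. Theorem \ref{thm:pos} allows $B_n\to\infty$, so it covers power laws with a growing cutoff. Theorem \ref{thm:neg} needs no cutoff when $\gamma>3$.

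\subsection{Estimation}

A maximum likelihood embedding is a maximizer $\hat x$, over all of $\HH^n$, of
\[
\ell(x)=\sum_{i<j}\ell_{ij}(x),\qquad
\ell_{ij}(x)=G_{ij}\log w_n(d(x_i,x_j))+(1-G_{ij})\log\big(1-w_n(d(x_i,x_j))\big).
\]

\begin{thm}\label{thm:pos}
Let $1/3<T<1$, let $P_n$ be regular, and put $S=\min(D,\,n/D,\,N)$. There are $C_0,c_0>0$, depending only on $T$, such that the following holds with probability tending to one if $S\ge(e^{B}\log n)^{C_0}$. A maximum likelihood embedding exists, and each one, after an isometry, has coordinates $(\hat r_i,\hat\theta_i)$ with
\[
\max_i\big(|\hat r_i-R-a_i|+|\hat\theta_i-\theta_i|\big)\le S^{-c_0},
\qquad
\max_{i\ne j}\left|\frac{w_n(d(\hat x_i,\hat x_j))}{p_{ij}}-1\right|\le S^{-c_0}.
\]
\end{thm}

\begin{thm}\label{thm:neg}
Let $2\le\rho\le\min(\alpha,4)$. Suppose that $q_n$ lies between two positive constants, and that $a$ and $\EE e^{-\rho a/2}$ are bounded above uniformly in $n$. Then for each $f$,
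\[
\EE\,\mathrm{KL}\big(\graph_n(x^*)\,\big\|\,\graph_n(\Phi_fx^*)\big)=O(n^2h^\rho).
\]
If $n^2h^\rho$ is bounded and $f$ is not a M\"obius map, no estimator is consistent under both $P_n$ and its image by $\Phi_f$.
\end{thm}

\begin{cor}\label{cor}
Consider the class of regular laws $P$ which do not depend on $n$. Let $C=C(T)$ be large and $D\le n/\log^Cn$.
\begin{enumerate}
\item If $T\ge1/2$ and $D\ge\log^Cn$, the MLE is consistent throughout the class. After the isometry, the empirical law of $(\hat r_i-R,\hat\theta_i)$ converges weakly to $P$ in probability.
\item If $T<1/2$ and $D=n^{o(1)}$, no estimator is consistent throughout the class. The laws of $G$ under $P$ and under any $\Phi_fP$ are at total variation distance $o(1)$.
\item If $1/3<T<1/2$, the conclusions of (1) hold for $D\ge n^{1-2T}\log^Cn$, while no estimator is consistent throughout the class for $D=O(n^{1-2T})$.
\end{enumerate}
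\end{cor}

A diffeomorphism can turn uniform angles into any smooth positive density. In case (2), therefore, a graph with strongly clustered angles is indistinguishable from one with uniform angles and suitably shifted radii.

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:neg} is a direct calculation. For Theorem \ref{thm:pos}, think of each pair of nodes as a spring whose stiffness is its Fisher information. Small forces on the springs produce a uniformly small displacement of the truth (Lemma \ref{lem:linear}). We choose the forces so that, in the displaced configuration $y$, they push towards the distances in $\hat x$. Moving from $y$ to $\hat x$ then lowers the expected log-likelihood \emph{linearly} in the discrepancy between the two. A rigidity estimate (Lemma \ref{lem:rigid}) makes this valid however far away $\hat x$ is. The noise is a smaller multiple of the same discrepancy (Lemmas \ref{lem:noise} and \ref{lem:close}). As $\hat x$ maximizes the likelihood, the discrepancy must essentially vanish.

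\subsection{Notation}

Put $\lambda(z,z')=he^{d(z,z')/2}$ and $\lambda_{ij}(x)=\lambda(x_i,x_j)$, so that
\begin{equation}\label{eq:ell}
\ell_{ij}=\alpha(1-G_{ij})\log\lambda_{ij}-\log(1+\lambda_{ij}^\alpha).
\end{equation}
Write $W_{ij}=p_{ij}(1-p_{ij})$, and let $\Delta_{ij}\in[0,\pi]$ be the true angular separation. For radii $r\le r'$ and separation $\Delta$,
\begin{equation}\label{eq:cos}
\sinh^2\frac d2=\sinh^2\frac{r-r'}2+\sinh r\sinh r'\sin^2\frac\Delta2 .
\end{equation}
Hence $e^d$ is within absolute constant factors of $e^{r+r'}(\Delta^2+e^{-2r})$, and for $\Delta\ge e^{-r}$,
\begin{equation}\label{eq:exp}
\log\lambda=\log h+\frac{r+r'}2+\log\sin\frac\Delta2+O(e^{-2r}/\Delta^2).
\end{equation}
When $\Delta\gg e^{-r}$, the remainder keeps its order under $\partial_r$, $\partial_{r'}$ and $\Delta\partial_\Delta$.

\subsection{Information Theory: Proof of Theorem \ref{thm:neg}}

The function
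\[
\log\frac{|\sin\frac12(f(\theta)-f(\theta'))|}{|\sin\frac12(\theta-\theta')|\sqrt{f'(\theta)f'(\theta')}}
\]
is smooth, symmetric and zero on the diagonal, so it is $O(\Delta^2)$. Thus $\Phi_f$ changes $\log\lambda$ by $t=O(\Delta^2+\min(1,e^{-2r}/\Delta^2))$, where $r$ is the smaller radius. Since $t$ is bounded, the pair contributes $O(Wt^2)$ to the divergence.

We have $W\le\lambda^{-\rho}$, so $W\Delta^4=O(h^\rho e^{-\rho(a+a')/2})$, which has mean $O(h^\rho)$. Also $W\le\lambda^2=O(e^r(\Delta^2+e^{-2r}))$, and
\[
\int_0^\pi e^r(\Delta^2+e^{-2r})\min(1,e^{-4r}\Delta^{-4})\,d\Delta=O(e^{-2r}).
\]
Finally $e^{-2r}\le e^{-\rho r/2}=h^\rho e^{-\rho a/2}$. Summing over pairs proves the bound.

If $f$ is not M\"obius, it changes the absolute cross-ratio of some four angles. With high probability there are nodes, labelled $1,\dots,4$ here, in small fixed neighbourhoods of these angles and with radii at least $R/2$. By \eqref{eq:exp}, the isometry invariant $d_{13}+d_{24}-d_{12}-d_{34}$ is twice the log cross-ratio plus $o(1)$. An estimator consistent under both laws would therefore give, for most $x^*$, a test between $\graph_n(x^*)$ and $\graph_n(\Phi_fx^*)$ with vanishing errors. But the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ by the Bretagnolle--Huber inequality, and the divergence is bounded in probability. \hfill$\Box$

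\subsection{Scales and Pointwise Concentration}

From now on we assume the hypotheses of Theorem \ref{thm:pos}. The symbols $\lesssim$, $\asymp$ and $O$ hide factors $Ce^{CB}$, and \emph{small} means less than the reciprocal of a suitable such factor. The letter $L$ denotes $(e^B\log n)^{C}$. Exponents $C$ depend only on $T$ and may change between occurrences. Set
\[
\beta=\frac{\alpha-1}2\in(0,1),\qquad \eta=S^{-c},\qquad H=\eta^{-\beta/8},\qquad\delta=H\eta,\qquad\kappa=H^2\eta,
\]
and let $M$ be the least power of two above $\eta^{-16/\beta}$. We first take $c$ so small that each of the finitely many powers $M^C$ below is at most $S^{1/20}$. We then take $C_0$ so large that each $L$ is negligible against each positive power of $H$ that occurs.

Write $s_{ij}=\Delta_{ij}/h$ and $\sigma_{ij}=1+1/s_{ij}$. A pair is \emph{close} if $s_{ij}<\kappa$. Except in \S\ref{sec:close} and Lemma \ref{lem:event}, \emph{sums over pairs omit the close ones}. On the remaining pairs $W_{ij}\asymp\min(s_{ij}^\alpha,s_{ij}^{-\alpha})$, and we put $\langle b,t\rangle=\sum W_{ij}b_{ij}t_{ij}$.

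A node belongs to an arc if its true angle does. Bisect the circle repeatedly into dyadic arcs, stopping at the \emph{leaves}, whose length is in $[h,2h)$. For an arc $Q$, let $kQ$ be the concentric closed arc $k$ times as long, or the whole circle if that is shorter. Put $N_Q=n^2h^\alpha|Q|^{2-\alpha}$. For dyadic arcs $N_Q\gtrsim S$, and for leaves $N_Q\asymp D^2$. At each level fix a smooth partition of unity $\chi_Q$, with $\chi_Q$ supported in $3Q$ and $|\chi_Q^{(k)}|\lesssim|Q|^{-k}$.

A \emph{displacement} $u$ gives each node a radial and an angular increment, $u_i=(\varphi_i,v_i)$. Put $|u_i|_\varrho=|\varphi_i|+|v_i|/\varrho$, and write $|\cdot|_Q$ when $\varrho=|Q|$. Points are added and subtracted in polar coordinates. The main term in the derivative of \eqref{eq:exp} is the \emph{strain}
\[
(\St u)_{ij}=\frac{\varphi_i+\varphi_j}2+\frac{v_i-v_j}{2\tan\frac12(\theta_i-\theta_j)}.
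\]
A function $V$ on the circle defines the displacement $V^\sharp=(-V',V)$. Its strain $\St V$ makes sense for every pair of angles. It vanishes for $V\in\Trig=\mathrm{span}(1,\cos,\sin)$, and Taylor's formula gives
\begin{equation}\label{eq:soft}
\St V=-\tfrac1{12}\Delta^2(V'''+V')+o(\Delta^2),\qquad |\St V|\lesssim\Delta^2\sup(|V'''|+|V'|),
\end{equation}
with the supremum taken between the two angles.

\begin{lem}\label{lem:event}
With probability tending to one:
\begin{enumerate}
\item Every arc $J$ with $|J|\ge hS^{-1/4}$ contains $\asymp n|J|$ nodes, and $\sum_{i\in J}e^{-\alpha a_i/2}=(1+O(S^{-1/4}))\,nc_n\int_J\zeta$.
\item For all arcs $J,J'$, with sums over distinct $i\in J$, $j\in J'$,
\[
\Big|\sum(G-p)\Big|\lesssim\Big(\log n\sum W\Big)^{1/2}+\log n,\qquad\sum|G-p|\lesssim\sum W+\log n .
\]
\item The MLE exists.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) follow from Bernstein's inequality and a union bound. For (1), approximate the endpoints on a grid of mesh $n^{-3}$. For (2), condition on the positions; arcs define at most $n^2$ sets of nodes, and $\EE|G-p|=2W$. With high probability any two nodes within angle $h$ have a common neighbour, so $G$ is connected. A lower bound on $\ell$ bounds the length of each edge. Superlevel sets of $\ell$ are therefore compact modulo isometries.
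\end{proof}

We work on this event. Summing over dyadic ranges of $s_{ij}$ gives, for $\kappa\le s_0\le1\le s_1$ and $0\le k\le2$,
\begin{equation}\label{eq:rows}
\begin{gathered}
\sum_{j:s_{ij}\le s_0}(W+|G-p|)\sigma^k\lesssim Ds_0^{\alpha+1-k},\qquad
\sum_jW\sigma^3\lesssim D\kappa^{\beta-1},\\
\sum_{j:s_{ij}\ge s_1}W\lesssim Ds_1^{-2\beta},\qquad
\sum_{j:s_{ij}\ge s_1}|G-p|\lesssim Ds_1^{-2\beta}+\log n .
\end{gathered}
\end{equation}

\subsection{Linear Response}

Let $\Ball$ be the compact convex set of arrays $b$, indexed by the pairs which are not close, with the following properties. If $s_{ij}>10$ then $|b_{ij}|\le1$. If $s_{ij}\le10$ then $|b_{ij}|\le H$. For each leaf $I$, the mean of $b_{ij}^2$ over pairs with $s_{ij}\le10$ and an endpoint in $I$ is at most $1$. Root mean squares are written $\rms$.

\begin{lem}\label{lem:linear}
There is a linear map $b\mapsto u(b)$ such that
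\begin{equation}\label{eq:normal}
\langle\St u(b)-b,\St w\rangle=0\quad\text{for all displacements }w.
\end{equation}
For $b\in\Ball$ we can write $u(b)=V^\sharp+u^\circ$ so that, with $U_i=|u_i^\circ|_h$,
\[
\|V\|_{C^1}\le L,\qquad\max_{\text{leaves }I}\ \rms_{i\in I}U_i\le L,\qquad\max_iU_i\lesssim H .
\]
\end{lem}

\begin{proof}
\emph{Step 1: local fits.} For a displacement $u$ and a dyadic arc $Q$, let $\varepsilon_Q$ be the rms of $\St u$ over pairs in $99Q$ with $\Delta_{ij}\ge|Q|/99$. Let $\xi_Q\in\Trig$ give the least squares fit of $\xi_Q^\sharp$ to $u$ on $9Q$, with angular components divided by $|Q|$. Then
\begin{equation}\label{eq:korn}
\rms_{i\in9Q}|u_i-\xi_Q^\sharp(\theta_i)|_Q\lesssim\varepsilon_Q .
\end{equation}
To see this, cut $Q$ into seven equal arcs and draw a random \emph{anchor} node from each odd-numbered one. Subtract the element of $\Trig$ which matches $v$ at three anchors. The three strains among them bound their radial increments. Any other node, including the fourth anchor, is at angle at least $|Q|/14$ from three anchors, and its strains to them bound its displacement. Averaging the squared bounds over the draw proves \eqref{eq:korn}, using only pairs in $9Q$.

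In particular $\ker\St=\Trig^\sharp$. Put $V=\sum_I\chi_I\xi_I$, summed over leaves. Define $u=u(b)$ as the unique solution of \eqref{eq:normal} for which $V\perp\Trig$ in $L^2$. By \eqref{eq:korn} and the equivalence of norms on $\Trig$ after rescaling,
\begin{equation}\label{eq:leaf}
\rms_{i\in I}U_i+\max_{k\le3}\,h^{k-1}\sup_{3I}|(V-\xi_I)^{(k)}|\lesssim\varepsilon_I .
\end{equation}

Let $K$ be a large power of $e^B\log n$, fixed at the end of Step 4. Take dyadic lengths $\varrho$ and $\varrho_1$ within a factor two of $Kh$ and $K^{1-\beta/2}h$. With maxima over dyadic arcs $J$ of length $\varrho$, set
\[
\mu^2=\max_J\frac1{n^2h\varrho}\sum_{i\in J,\ \Delta_{ij}\le\varrho}W(\St u)^2,\qquad
m^2=\max_J\frac1\varrho\int_JV'^2 .
\]
For $sh\le\varrho_1$, the rms of $\varepsilon_Q$ over dyadic $Q\subset J$ of length $sh$ is $\lesssim s^\beta\mu$. On arcs of length $\varrho_1$ the same bounds hold with $\mu$ replaced by $\mu_1=K^{\beta/4}\mu$.

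\emph{Step 2: small scales.} We claim that
\begin{equation}\label{eq:cacc}
\mu\lesssim1+K^{-\beta}m .
\end{equation}
Let $J$ attain $\mu$. For this step, subtract a rotation from $u$ so that $V$ vanishes at the centre of $J$. Let $0\le\omega\le1$ be a smooth cutoff at scale $\varrho$, equal to $1$ on $3J$ and supported in $5J$. For $w=(\omega\varphi-\omega'v,\ \omega v)$ we have $(\St w)_{ij}=\frac12(\omega_i+\omega_j)(\St u)_{ij}+c_{ij}$, where
\[
c_{ij}=\frac{(\omega_i-\omega_j)(\varphi_i-\varphi_j)}4+\sum_{k\in\{i,j\}}\frac{v_k}2\left(\frac{\omega_i-\omega_j}{2\tan\frac12(\theta_i-\theta_j)}-\omega'_k\right).
\]
The bracket is $O(\Delta_{ij}/\varrho^2)$ when $\Delta_{ij}\le\varrho$, and $O(1/\Delta_{ij}+1_{k\in5J}/\varrho)$ otherwise. On an arc of length $\varrho$ at distance $l\varrho$ from $J$, the rms of $|\varphi|+|v|/((1+l)\varrho)$ is $\lesssim m+\mu$. Since $1<\alpha<3$, we have $\int_0^\infty s^{-\alpha}\min(1,s/K)^2ds\lesssim K^{-2\beta}$. With $z=K^{-\beta}(m+\mu)$, sums over the pairs meeting $5J$ thus satisfy
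\[
\sum Wc^2\lesssim n^2h\varrho\,z^2,\qquad\sum W(\St u)^2\lesssim n^2h\varrho\,(\mu+z)^2,\qquad\sum Wb^2\lesssim n^2h\varrho .
\]
Now \eqref{eq:normal} and Cauchy--Schwarz give $\mu^2\lesssim(1+z)(\mu+z)$, which implies \eqref{eq:cacc}.

\emph{Step 3: a test function for large scales.} Let $\psi$ be an even smooth bump at scale $\varrho_1$, supported in $[-\varrho_1,\varrho_1]$ and normalized so that $\psi*\cos=\cos$. Then $\psi*\xi'=\xi'$ for $\xi\in\Trig$. For $|Q|=\varrho_1$, \eqref{eq:korn} and \eqref{eq:leaf} bound the rms of $V'-\xi_Q'$ on $3Q$ by $O(\varepsilon_Q+\rms_{I\subset3Q}\varepsilon_I)$. Hence
\begin{equation}\label{eq:high}
m\lesssim\|\psi*V'\|_\infty+K^{\beta-\beta^2/2}\mu .
\end{equation}

Define an operator $A$, which does not depend on $n$, by
\[
\int VAw=\frac12\iint\St V\;\St w\;\frac{\zeta(\theta)\zeta(\theta')}{|\sin\frac12(\theta-\theta')|^{\alpha}}\,d\theta\,d\theta' .
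\]
Its Schwartz kernel is smooth off the diagonal. Near the diagonal it is a finite sum of smooth multiples of derivatives of finite-part homogeneous distributions in $\theta-\theta'$, together with the kernel of a differential operator of order two. So $A$ is a self-adjoint pseudodifferential operator of order $\alpha+1$. Evaluating the form on functions oscillating at frequency $k$, and rescaling $\theta-\theta'=z/k$, shows that its principal symbol is a positive constant times
\[
\zeta(\theta)^2|k|^{\alpha+1}\int_{\mathbb R}\Big(\cos\frac z2-\frac2z\sin\frac z2\Big)^2|z|^{-\alpha}dz .
\]
Thus $A$ is elliptic. By \eqref{eq:soft}, its null space is $\Trig$.

We use two standard facts. The inverse of such an operator on the complement of its null space is pseudodifferential of order $-\alpha-1$ \citep{Tay}. An operator of that order maps the Besov space $B^s_{1,\infty}$ boundedly into $B^{s+\alpha+1}_{1,\infty}$ for every real $s$ \citep[Ch.~6]{Tri}.

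Fix $\theta_0$ and let $w$ be this inverse applied to the projection of $\psi'(\theta_0-\cdot)$ onto $\Trig^\perp$. Then $\int VAw=(\psi*V')(\theta_0)$. Taking $s=-1$ and $s=3$, the Littlewood--Paley pieces of $w$ satisfy
\[
\|w_l\|_1\lesssim2^{-\alpha l}(1+2^l\varrho_1)^{-4}.
\]

Partition the pairs $(\theta,\theta')$ into cells. A \emph{far} cell is $J\times J'$, for distinct nonadjacent dyadic arcs of length $\varrho_1$, and has mass $\varrho_1^2\,\mathrm{dist}(J,J')^{-\alpha}$. The other pairs with $\theta\in J$ form \emph{middle} cells $2^kh\le\Delta<2^{k+1}h$, $k\ge0$, of mass $\varrho_1(2^kh)^{1-\alpha}$, and a \emph{bottom} cell $\Delta<h$, of mass $\varrho_1h^{1-\alpha}$. Let $\Omega$ be the supremum on a cell of $|\St w|+h|\nabla\St w|1_{\Delta\ge h}$. We claim that
\begin{equation}\label{eq:env}
\sum_{\text{cells}}\text{mass}\cdot\Omega\lesssim\log n .
\end{equation}
Let $F_l$ be the convolution of $2^l|w_l|$ with $2^l(1+2^l|\theta|)^{-2}$. As $w_l$ is band-limited, $|w_l^{(k)}|\lesssim2^{l(k-1)}F_l$. By \eqref{eq:soft},
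\[
|\St w_l|\lesssim\min(1,2^l\Delta)^2\,(F_l(\theta)+F_l(\theta')).
\]
The gradient term costs a further factor $1+2^lh$, and the supremum over a cell costs $(1+2^l\varrho_1)^2$. Hence $w_l$ contributes $O((1+2^l\varrho_1)^3\,2^{l(\alpha-1)}\|F_l\|_1)=O((1+2^l\varrho_1)^{-1})$. Summing over $l$ proves \eqref{eq:env}.

\emph{Step 4: large scales.} By \eqref{eq:normal} and \eqref{eq:env},
\[
N^{-1}|\langle\St u,\St w\rangle|=N^{-1}|\langle b,\St w\rangle|\lesssim\log n .
\]
We compare $N^{-1}\langle\St u,\St w\rangle$ with $c_n^2\int VAw$ cell by cell, measuring errors in units of $\text{mass}\cdot\Omega$. On a bottom cell the sum is $O(\mu_1)$ by Cauchy--Schwarz, and the integral is $O(\mu_1)$ by \eqref{eq:soft} and \eqref{eq:leaf}. On the other cells make three replacements.
\begin{enumerate}
\item Replace $W_{ij}$ by $h^\alpha e^{-\alpha(a_i+a_j)/2}\sin^{-\alpha}(\Delta_{ij}/2)$. The relative change is $O(s_{ij}^{-\alpha})$. The mean of $|\St u|$ is $O(s^\beta\mu_1)$ on a middle cell with $\Delta\asymp sh$, and $O(K^{\beta/4}(m+\mu))$ on a far cell, where $s_{ij}\gtrsim K^{1/2}$. The error is $O(\mu_1+K^{-1/4}m)$.
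\item Replace $\St u$ by $\St V$. By \eqref{eq:leaf}, the error is $O(\mu_1)$.
\item Replace the sum by the integral, using Lemma \ref{lem:event}(1) on arcs of length $hS^{-1/4}$. Since $|V'|+h|V''|\lesssim K^{1/2}(m+\mu)$ everywhere, the error is $O(S^{-1/4}K^{1/2}(m+\mu))$.
\end{enumerate}
For $S\ge K^3$ we conclude that
\[
\|\psi*V'\|_\infty\lesssim(1+K^{\beta/4}\mu+K^{-1/4}m)\log n .
\]
Insert this and \eqref{eq:cacc} into \eqref{eq:high}. Every term on the right which contains $m$ has a negative power of $K$, and no implied constant depends on $K$. Choosing $K$ large gives $m+\mu\le L$. The first two bounds of the lemma follow.

\emph{Step 5: single nodes.} In \eqref{eq:normal} take $w=u_i^\circ$ at node $i$ and zero elsewhere. The nodes on both sides of $i$ with $1\le s_{ij}\le2$ give $\sum_jW(\St w)^2\gtrsim DU_i^2$. By \eqref{eq:rows},
\[
DU_i\lesssim\sum_jW\sigma\,(H+L+\sigma U_j)\lesssim D\big(H+s_0^{-2}L+s_0^{2\beta}\max_jU_j\big).
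\]
Taking $s_0$ small proves the last bound.
\end{proof}

\subsection{Geometric Rigidity}

For the rest of the proof, $y=x^*+\eta u(b)$ with $b\in\Ball$. By Lemma \ref{lem:linear}, the increments $(\varphi_i,v_i)=y_i-x_i^*$ satisfy
\begin{equation}\label{eq:tame}
|\varphi_i|+|v_i|\lesssim\delta,\qquad|v_i-v_j|\lesssim\delta(h+\Delta_{ij}).
\end{equation}
Let $x\in\HH^n$ be arbitrary. Put $t_{ij}=\log(\lambda_{ij}(x)/\lambda_{ij}(y))$, and let $\tau_{ij}$ be $t_{ij}$ clipped to $[-20\log n,20\log n]$. For dyadic $Q$, let $e_Q$ be the mean of $\min(1,|t_{ij}|)$ over pairs in $100Q$ with $\Delta_{ij}\ge|Q|/100$. Let $e_i$ be its mean over the $j$ with $1\le s_{ij}\le10$.

For a nonnegative array $c$ indexed by nodes and dyadic arcs, put $\|c\|=D\sum_ic_i+\sum_QN_Qc_Q$. Each pair enters boundedly many of the means just defined. With Jensen's inequality this gives
\begin{equation}\label{eq:e}
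\|e\|\lesssim\sum W|\tau|,\qquad\|e^2\|\lesssim\sum W\min(1,\tau^2).
\end{equation}
Let $Q(ij)$ be the shortest dyadic arc containing $i$ which is not a leaf and has length at least $\Delta_{ij}$. Let $c_{ij}$ be $c_i+c_j$ plus the sum of $c_Q$ over the arcs containing $i$ or $j$ with $|Q|\le|Q(ij)|$. By \eqref{eq:rows},
\begin{equation}\label{eq:sum}
\sum Wc_{ij}\lesssim\|c\|,\qquad\sum W\sigma^3c_{ij}\lesssim\kappa^{\beta-1}\|c\| .
\end{equation}

Call dyadic arcs $P,Q$ \emph{linked} if their lengths differ by at most a factor two and $3P$ meets $3Q$. Let $v_Q$ be the value of $v$ at a fixed node of $Q$. Let $\Sigma_Q$ be the set of points with $|r-R|\le B+1$ and angle in $30Q+v_Q$.

\begin{lem}\label{lem:rigid}
There are isometries $g_Q$ and a displacement $u$ with these properties.
\begin{enumerate}
\item If $P,Q$ are linked and $e_Q$ is small, $g_Pg_Q^{-1}$ moves each point of $\Sigma_Q$ by $O(e_Q)$ in $|\cdot|_Q$. If $i$ is in the leaf $I$ and $e_i+e_I$ is small, then $|g_Ix_i-y_i|_I\lesssim e_i+e_I$.
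\item $|\tau_{ij}|\le L\sigma_{ij}e_{ij}$ for pairs which are not close.
\item $\sum W\sigma\,|\tau-\St u|\le L\kappa^{\beta-1}(\|e^2\|+\delta\|e\|)$.
\end{enumerate}
\end{lem}

The norms $|\cdot|_Q$ decrease as $Q$ grows. So (1) implies, for $i\in Q$ and whenever the right side is small,
\begin{equation}\label{eq:chain}
|g_Qx_i-y_i|_Q\lesssim e_i^Q:=e_i+\sum_{i\in Q'\subseteq Q}e_{Q'} .
\end{equation}

\begin{proof}
(1) Measure $\theta$ from the centre of $Q+v_Q$, and represent $z=(r,\theta)$ by
\[
\tilde z=e^{-R}\Big(\cosh r+\sinh r\cos\theta,\ \frac{\sinh r\sin\theta}{|Q|},\ \frac{\cosh r-\sinh r\cos\theta}{|Q|^2}\Big).
\]
These are rescaled hyperboloid coordinates. Isometries act linearly in them, and $e^{-2R}|Q|^{-2}\cosh d(z,z')$ is a fixed nondegenerate bilinear form in $\tilde z,\tilde z'$. On $\Sigma_Q$,
\begin{equation}\label{eq:chart}
\tilde z=e^{r-R}\Big(\cos^2\tfrac\theta2,\ |Q|^{-1}\sin\tfrac\theta2\cos\tfrac\theta2,\ |Q|^{-2}\sin^2\tfrac\theta2\Big)+O(h^2).
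\end{equation}
For $z\in\Sigma_Q$, the quantities $|z-z'|_Q$ and $|\tilde z-\tilde z'|$ are comparable when either is small. By the Vandermonde determinant, three points of $\Sigma_Q$ with angular separations $\gtrsim|Q|$ give a basis with condition number $O(1)$. This has two consequences for small $\epsilon$.
\begin{itemize}
\item If the distances from $z'$ to three such points are within $\epsilon$ of those from $z\in\Sigma_Q$, then $|z-z'|_Q\lesssim\epsilon$. This persists if the three points used for $z'$ are moved by $\epsilon$.
\item An isometry moving three such points by at most $\epsilon$ has matrix $\mathrm{Id}+O(\epsilon)$.
\end{itemize}

Define $e_Q^0$ like $e_Q$, with $20$ in place of $100$. Then $e_P^0\lesssim e_Q$ for linked arcs. Draw four anchors in $Q$ as in Lemma \ref{lem:linear}. Suppose that $|t|\le\epsilon$ on the pairs of anchors, with $\epsilon$ small. By \eqref{eq:exp} and the inverse function theorem, changing the radii of the first three $y$-anchors by $O(\epsilon)$ makes their triangle congruent to that of the $x$-anchors. Let $g_Q$ realize this congruence. The first consequence locates the fourth anchor, and then every node of $20Q$ from three anchors separated from it. Averaging over the draw, some choice gives
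\[
\operatorname*{mean}_{i\in20Q}\ \min(1,|g_Qx_i-y_i|_Q)\lesssim e_Q^0 .
\]
For linked arcs with $e_P^0+e_Q^0$ small, Markov's inequality supplies three separated nodes of $Q$ at which both fits have error $O(e_P^0+e_Q^0)$. The second consequence gives
\[
g_Pg_Q^{-1}=\exp X_{PQ},\qquad X_{PQ}=O(e_P^0+e_Q^0).
\]
Set $X_{PQ}=0$ when $e_P^0+e_Q^0$ is not small. For a node $i\in I$, choose three separated nodes $j$ with $1\le s_{ij}\le8$ at which both $|t_{ij}|$ and the error of $g_I$ are $O(e_i+e_I)$. The first consequence completes (1).

(2) If $\sigma_{ij}e_{ij}$ is small, apply \eqref{eq:chain} to both nodes, using one more link for $j$ if necessary. With $Q=Q(ij)$, the increments $w_k=g_Qx_k-y_k$ for $k=i,j$ are $O(e_{ij})$ in $|\cdot|_Q$. By \eqref{eq:exp} and \eqref{eq:tame},
\begin{equation}\label{eq:taylor}
t_{ij}=(\St w)_{ij}+O\big(\sigma_{ij}^2e_{ij}(e_{ij}+\delta)\big)=O(\sigma_{ij}e_{ij}).
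\end{equation}
If $\sigma_{ij}e_{ij}$ is not small, (2) follows from the clipping.

(3) Write $f=e(e+\delta)$, entry by entry. In polar coordinates every Killing field has the form $(-\xi',\ \xi-(\coth r-1)\xi'')$ with $\xi\in\Trig$. Let $\xi_{PQ}$ be the function belonging to $X_{PQ}$, with its argument shifted by $v_Q$. For $i\in3Q$ and $z$ near $y_i$, \eqref{eq:tame} gives, in the norm $|\cdot|_Q$,
\begin{equation}\label{eq:flow}
\exp(X_{PQ})z=z+\xi_{PQ}^\sharp(\theta_i)+O\big(e_Q(e_Q+\delta+|z-y_i|_Q)\big).
\end{equation}
Say that a function $Z$ has \emph{size} $\epsilon$ at scale $Q$ if $|Z^{(k)}|\lesssim\epsilon|Q|^{1-k}$ for $k\le3$. Near $Q$, the function $\xi_{PQ}$ has size $e_Q$. Around a cycle of at most four mutually linked arcs including $Q$, the signed sum of these functions has size $f_Q$. Indeed, when $e_Q$ is small the corresponding isometries multiply to the identity, and the shifts differ by $O(\delta|Q|)$. When $e_Q$ is not small the claim is trivial.

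Define $Y=\sum\chi_P\chi_Q\xi_{PQ}$, summed over linked arcs with $|P|=2|Q|$. Define $Y_Q=\sum_{|Q'|=|Q|}\chi_{Q'}\xi_{QQ'}$ on $3Q$. For $i$ in the leaf $I$, put
\[
u_i=(Y-Y_I)^\sharp(\theta_i)+(g_Ix_i-y_i),
\]
omitting the last term if $e_i+e_I$ is not small.

Take any chain $Q_0,Q_1,\dots,I$, with one arc at each level and $\theta_i\in3Q_l$ for all $l$. By the cycle estimate, the part of $Y$ with $Q$ at level $l$ equals
\[
\xi_{Q_{l-1}Q_l}+Y_{Q_l}-Y_{Q_{l-1}}+Z_l
\]
on $3Q_{l-1}\cap3Q_l$. Here $Z_l$ depends only on these two arcs and has size $f_{Q_l}$. The sum over levels telescopes, so
\begin{equation}\label{eq:tele}
u_i=\sum_{l\ge1}(\xi_{Q_{l-1}Q_l}+Z_l)^\sharp(\theta_i)+(g_Ix_i-y_i),
\end{equation}
with the same convention about the last term.

For a pair $i,j$, use the ancestors of $Q(ij)$ for both nodes down to $Q(ij)$, and each node's own arcs below it. On the common part of the chains, the $\xi$ terms have zero strain. By \eqref{eq:soft}, the common $Z$ terms have strain of order at most
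\[
z_{ij}=\sum_{Q\supseteq Q(ij)}(\Delta_{ij}/|Q|)^2f_Q .
\]
If $\sigma_{ij}e_{ij}$ is small, iterating \eqref{eq:flow} shows that the remaining terms of \eqref{eq:tele} sum to $w_i+O(e_{ij}(e_{ij}+\delta))$ in $|\cdot|_{Q(ij)}$, and likewise for $j$. Cauchy--Schwarz gives $e_{ij}(e_{ij}+\delta)\le Lf_{ij}$, so \eqref{eq:taylor} yields
\[
|\tau_{ij}-(\St u)_{ij}|\le L(\sigma_{ij}^2f_{ij}+z_{ij}).
\]
If $\sigma_{ij}e_{ij}$ is not small, the remaining terms have strain $O(\sigma_{ij}e_{ij})=O(\sigma_{ij}^2e_{ij}^2)$, and the same bound follows from (2). Because $\alpha<3$,
\[
\sum_{i\in Q,\ \Delta_{ij}\le|Q|}W\sigma\,(\Delta_{ij}/|Q|)^2\lesssim N_Q .
\]
Hence $\sum W\sigma z_{ij}\lesssim\|f\|$, and \eqref{eq:sum} finishes the proof.
\end{proof}

\subsection{Uniform Concentration of Log-Likelihood Differences}

The next bound is proportional to the discrepancy between $x$ and $y$, apart from a negligible rounding error. This is what avoids the loss of order $n$.

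\begin{lem}\label{lem:noise}
With probability tending to one, for all $x$ and all $b\in\Ball$ there is a set $\Heavy$ of nodes, containing a fraction at most $S^{-1/5}$ of each leaf, such that
\[
\Big|\sum(G-p)\tau\Big|\le L\eta^2\|e\|+LH^{-\beta}\|e^2\|+LH^{1-\beta/4}\eta D\sum_{i\in\Heavy}e_i+n^{-100}.
\]
\end{lem}

\begin{proof}
A \emph{window} is the union of two adjacent dyadic arcs, each consisting of $M^2$ leaves. A pair is \emph{near} if it lies in a window, and \emph{far} otherwise.

\emph{Far pairs.} These are partitioned by products $P\times P'$ of nonadjacent dyadic arcs with adjacent parents, where $|P|=|P'|\ge M^2h$. Cut each product into dyadic blocks $Q\times Q'$ of side $|P|/M$, and each block into cells of side $|Q|/M$. Let $e_*$ be the sum of $e$ along the chains from $Q$ up to $P$ and from $Q'$ up to $P'$. Then $e_*\le e_{ij}$ throughout the block.

Put $g=g_Qg_{Q'}^{-1}$, and on $\Sigma_Q\times\Sigma_{Q'}$ let $F(z,z')$ be $\log(\lambda(z,gz')/\lambda(z,z'))$, clipped like $\tau$. Lemma \ref{lem:rigid}(1) gives $|F|\lesssim e_*$ if $e_*$ is small, and so $|F|\le Le_*$ always. With $\epsilon_{ij}=e_i^Q+e_j^{Q'}$, \eqref{eq:chain} gives
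\[
\tau_{ij}=F(g_Qx_i,g_{Q'}x_j)+O(\epsilon_{ij})
\]
when $\epsilon_{ij}$ is small. For each cell let $F_0$ be the value of $F$ at the $y$-positions of one of its pairs. We claim that
\begin{equation}\label{eq:osc}
|\tau_{ij}-F_0|\le LM^{\beta/2}(\epsilon_{ij}+e_*/M),
\end{equation}
except on a fraction $O(M^{-\beta/8})$ of the cells in those blocks where $e_*$ is not small.

Let $\Gamma_g(z,z')=e^{2R-r-r'}\cosh d(z,gz')$. It is a bilinear form in the vectors $e^{R-r}\tilde z$ and $e^{R-r'}\tilde z'$, taken in the charts of $Q$ and $Q'$. By \eqref{eq:chart} and equivalence of norms, any such form $\Gamma$ has the following two properties. First, it changes by $O((\epsilon+h^2)\sup|\Gamma|)$ when the angles move by $\epsilon|Q|$ and the radii move freely in their range. Second, up to a bounded positive factor and an error $O(h^2\sup|\Gamma|)$, it is a polynomial of total degree at most four in $\tan(\theta/2)/|Q|$ and $\tan(\theta'/2)/|Q|$. The Remez inequality \citep{BG} says that such a polynomial is below $\vartheta$ times its supremum on a fraction $O(\vartheta^{1/4})$ of a square.

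If $e_*$ is small, then $\sup|\Gamma_g-\Gamma_{\rm id}|\lesssim e_*\inf\Gamma_{\rm id}$ and $F=\frac12\log(\Gamma_g/\Gamma_{\rm id})+O(h^2e_*)$. The first property, applied to $\Gamma_g-\Gamma_{\rm id}$ and to $\Gamma_{\rm id}$, gives \eqref{eq:osc}.

Otherwise, call a cell exceptional if $\Gamma_g\le M^{-\beta/2}\sup\Gamma_g$ at its chosen pair. The two properties and \eqref{eq:tame} bound the fraction of these cells as claimed. Since $\Sigma_Q$ has diameter at least $R-C$, we have $\sup\cosh d(z,gz')\gtrsim1/h$. So wherever $\Gamma_g\gtrsim M^{-\beta/2}\sup\Gamma_g$, replacing $d$ by $\log(2\cosh d)$ costs $O(1/M)$. On the other cells, the first property now gives \eqref{eq:osc} if $M^{\beta/2}\epsilon_{ij}$ is small, and clipping gives it if not.

Each cell has $\sum W\gtrsim S/M^4$. By Lemma \ref{lem:event}(2) and \eqref{eq:sum}, the constants $F_0$ contribute at most $LS^{-1/4}\|e\|$ to the sum in the lemma. Likewise, the exceptional cells and the terms $e_*/M$ contribute at most $LM^{-\beta/8}\|e\|$. A term $e_{Q''}$ occurs in $\epsilon_{ij}$ only for pairs with an endpoint in $Q''$ and $\Delta_{ij}\ge M|Q''|$. These pairs have $\sum|G-p|\lesssim M^{-2\beta}N_{Q''}$. For a term $e_i$ the corresponding bound is $M^{-2\beta}D$. In all, far pairs contribute at most $LM^{-\beta/8}\|e\|\le L\eta^2\|e\|$.

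\emph{Near pairs.} Assign each near pair to one window containing it. Consider a window $J$ with $k\lesssim M^2D$ nodes. Round $\tau$ to multiples of $n^{-200}$. In half-plane coordinates, the rounded array on $J$ is determined by the signs of $n^{C}$ polynomials of bounded degree in the $4k$ coordinates of $x$ and $y$. By Warren's bound \citep{War}, there are at most $\exp(Ck\log n)$ sign patterns. Hoeffding's inequality and a union bound give the following with high probability, simultaneously for all $x,y$, all windows and all subsets of their nodes:
\begin{equation}\label{eq:vc}
\Big|\sum(G-p)\tau\Big|\le Lk^{3/2}\max|\tau|+n^{-150}.
\end{equation}
The sum and the maximum run over the assigned pairs within the subset. For one row, and clipped arrays $\tau_j^\circ=\log(\lambda(z,x_j^*)/\lambda(z',x_j^*))$, there are only four parameters. The same argument gives, uniformly in $z,z'$,
\begin{equation}\label{eq:vcrow}
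\Big|\sum_j(G-p)_{ij}\tau_j^\circ\Big|\le Lk^{1/2}\max_j|\tau_j^\circ|+n^{-150}.
\end{equation}

Let $\bar e$ be the mean of $e_i$ over $J$, plus the sum of $e_Q$ over arcs meeting $J$ with $|Q|\le|J|$. Then $\sum_JD^2\bar e\le M^C\|e\|$. Call $i$ \emph{heavy} in $J$ if $e_i>S^{1/4}\bar e$. There are at most $kS^{-1/4}$ such nodes. Let $\Heavy$ be the set of nodes heavy in some window. Errors of size $M^CS^{-1/4}D^2\bar e$ per window, or $M^CS^{-1/4}De_i$ per heavy node, sum to $O(\eta^2\|e\|)$. We call these negligible.

By \eqref{eq:vc} and Lemma \ref{lem:rigid}(2), the pairs with no heavy endpoint are negligible. By Lemma \ref{lem:rigid}(2) alone, so are those with two. It remains to bound the row sum of each heavy node $i$.

Let $g$ be the isometry of one half of $J$, and put $z=gx_i$. By Lemma \ref{lem:rigid}(1), $|gx_j-y_j|_h\lesssim e_j':=e_j+M^2\bar e$ when this is small. In particular $|z-y_i|_h\lesssim e_i$ if $e_i$ is small. Since $\sum_{j\in J}e_j'\le M^CS^{-1/4}De_i$, an error of $M^Ce_j'$ in the $j$th term is negligible.

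Let $x_j^\circ$ be $x_j^*$ rotated by $\eta V(\theta_i)$, and let $\tau_j^\circ$ be the clipped value of $\log(\lambda(z,x_j^\circ)/\lambda(y_i,x_j^\circ))$. We have $|\tau^\circ_j|\le Le_i/\kappa$. By \eqref{eq:vcrow}, applied after undoing the rotation, the row sum of $\tau^\circ$ is negligible. We finish by bounding $\sum_j|G-p|\,|\tau_{ij}-\tau_j^\circ|$. Terms with $e_j'>\delta$ are negligible, so assume $e_j'\le\delta$. Put $U_j'=\eta(L+U_j)\lesssim\delta$. Then $y_j-x_j^\circ$ has radial part $O(U_j')$ and angular part $O(U_j'(h+\Delta_{ij}))$.

Suppose first that $e_i\le1/H$. The terms where $\sigma_{ij}e_i$ is not small contribute at most $LDe_i^{\alpha+1}\le LH^{-2\beta}De_i^2$, by \eqref{eq:rows}. For the others, the first and mixed second derivatives of \eqref{eq:exp} give
\[
|\tau_{ij}-\tau_j^\circ|\lesssim e_j'/\kappa+\sigma_{ij}^2e_iU_j' .
\]
Use the leafwise bound of Lemma \ref{lem:linear} on $H^{-1/4}\le s_{ij}\le H^{1/4}$, and use $U_j'\lesssim\delta$ with \eqref{eq:rows} elsewhere. This gives
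\[
\sum_j|G-p|\sigma^2U_j'\le LD(H^{3/4}\eta+H^{-\beta/2}\delta)\le LH^{1-\beta/4}\eta D .
\]

Suppose now that $e_i>1/H$. The nodes $j$ for which $x_j^\circ$ is within angle $\sqrt\delta\,(h+\Delta_{ij})$ of $z$ have $\sum_j|G-p|\lesssim D\sqrt\delta$, by Lemma \ref{lem:event}. By \eqref{eq:cos}, the angular derivative of $\log\lambda(z,\cdot)$ is at most the reciprocal of the angle from $z$, and the radial derivative is at most $1/2$. So the other nodes have $|\tau_{ij}-\tau_j^\circ|\lesssim\sqrt\delta+\delta\sigma_{ij}$. The total is at most $LD\sqrt\delta\le LH^{-\beta}De_i^2$.
\end{proof}

\subsection{Close Pairs}\label{sec:close}

A missing edge between two close nodes puts an almost singular logarithmic barrier into \eqref{eq:ell}, so Taylor expansion fails there. We move the nodes of $y$ at random to avoid these barriers.

\begin{lem}\label{lem:close}
Let $x$ maximize $\ell$. Then, summing over pairs which are not close,
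\[
\sum(\ell_{ij}(x)-\ell_{ij}(y))\ge-L\kappa^{1+\beta}\|e\|-n^{-100}.
\]
\end{lem}

\begin{proof}
For $i$ in the leaf $I$ with parent $P$, put $\nu_i=\Lambda(e_i+e_I+e_P)+n^{-200}$, where $\Lambda=O(1)$ is large. Let $X_i=\nu_i\mathcal C_i\mathcal C_i'$, with all the $\mathcal C$'s independent standard Cauchy variables, and let $\bar X_i=X_i1\{|X_i|\le\kappa^{1+\beta}\}$. Since $\Pr(|\mathcal{CC}'|>t)\lesssim t^{-1}\log(2+t)$,
\[
\EE|\bar X_i|\le L\nu_i,\qquad\EE\bar X_i^2\le L\nu_i\kappa^{1+\beta},\qquad\Pr(X_i\ne\bar X_i)\le L\nu_i\kappa^{-1-\beta}.
\]
Form $y'$ by adding $h\bar X_i$ to the angle of $y_i$. Then $\ell(x)\ge\EE\ell(y')$, and $D\sum\nu_i\lesssim\|e\|+n^{-150}$. It is therefore enough to bound each of the following three losses by $L\kappa^{1+\beta}D\sum\nu_i$.

The first is $\sum(\ell_{ij}(y)-\EE\ell_{ij}(y'))$ over pairs which are not close. The linear terms have mean zero. The second derivatives in $\bar X_i-\bar X_j$ are $O((W+|G-p|)\sigma^2)$, so \eqref{eq:rows} gives the bound.

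The second is the contribution of $-\log(1+\lambda^\alpha)$ to $\ell_{ij}(x)-\EE\ell_{ij}(y')$ on close pairs. Put $\varpi=h\sinh(d/2)$, so that $\lambda=\varpi+\sqrt{\varpi^2+h^2}$. By \eqref{eq:cos}, $\varpi$ is Lipschitz in $|\cdot|_h$ near such a pair. Thus $|\varpi(x)-\varpi(y)|\lesssim e_{ij}$ when $e_{ij}$ is small. Since $\lambda(y')\lesssim\kappa$, the loss on the pair is at most $L\kappa^{\alpha-1}(\nu_i+\nu_j)$, whether or not $e_{ij}$ is small. Each node is in $O(D\kappa)$ close pairs, and $\kappa^\alpha\le\kappa^{1+\beta}$.

The third is the contribution of $\alpha\log\lambda$ on close non-edges. Each node is in $O(D\kappa^{\alpha+1})=O(D\kappa^{2+2\beta})$ of these. With $\nu=\max(\nu_i,\nu_j)$, it suffices to show
\begin{equation}\label{eq:jit}
\log\lambda_{ij}(x)-\EE\log\lambda_{ij}(y')\le L\nu\kappa^{-1-\beta}\qquad\text{when }\nu\le\kappa^{1+\beta}.
\end{equation}
For larger $\nu$ we simply use $\ell_{ij}(x)-\ell_{ij}(y')\le L$.

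By \eqref{eq:cos}, there are a complex number $z$ with $|z|=\varpi(y)$ and a real $k\asymp1$ such that
\[
\log\varpi(y')=\log|z+k(\bar X_i-\bar X_j)|+O(h^2|\bar X_i-\bar X_j|).
\]
The Poisson formula for the half-plane gives, for $s\ge0$,
\[
\EE\log|z+s\mathcal C|=\log\big|\mathrm{Re}\,z+\mathrm i(|\mathrm{Im}\,z|+s)\big|\ge\log\big|s+\mathrm i|z|\big| .
\]
Given the $\mathcal C'$ variables, $X_i-X_j$ is Cauchy with scale $\nu_i|\mathcal C_i'|+\nu_j|\mathcal C_j'|$. Applying the formula twice,
\[
\EE\log|z+k(X_i-X_j)|\ge\EE\log\big|k\nu\mathcal C'+\mathrm i|z|\big|=\log(|z|+k\nu)\ge\log\varpi(x),
\]
where the last step uses the choice of $\Lambda$. Now $\log\lambda$ is an increasing, convex, $1$-Lipschitz function of $\log\varpi$, bounded below by $\log h$. Jensen's inequality transfers the last display to $\log\lambda$. Replacing $X$ by $\bar X$ costs at most the mean of $L+\log(1+|X_i|+|X_j|)$ on the event that a truncation occurs. That is at most $L\nu\kappa^{-1-\beta}$, which proves \eqref{eq:jit}.
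\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

Work on the events of Lemmas \ref{lem:event} and \ref{lem:noise}, and let $x$ be any maximizer. The array $\tau$ depends continuously on $b\in\Ball$ through $y=x^*+\eta u(b)$. By Brouwer's theorem, the map sending $b$ to the $\langle\cdot,\cdot\rangle$-projection of $b+\tau$ onto $\Ball$ has a fixed point. For this $b$,
\[
\langle b,\tau\rangle=\max_{b'\in\Ball}\langle b',\tau\rangle .
\]
One admissible $b'$ is $\operatorname{sign}\tau$. Another equals $H\operatorname{sign}\tau$ on pairs with $1\le s_{ij}\le10$ and an endpoint in $\Heavy$, and is zero elsewhere; it is admissible because $H^2S^{-1/5}$ is small. Hence
\begin{equation}\label{eq:gain}
\langle b,\tau\rangle\gtrsim\sum W|\tau|+HD\sum_{i\in\Heavy}e_i .
\end{equation}

Let $p^y$ be the edge probabilities at $y$. As a function of $\log\lambda$, \eqref{eq:ell} is concave. Its slope at $y$ is $\alpha(p^y-G)$, and its second derivative is $\asymp-W$ within distance one of $y$. Since $\lambda\ge h$, we have $t\ge-3\log n$, so clipping acts only from above. It lowers $\ell_{ij}$ by at most $n^{-19}$, which is negligible against $W\gtrsim n^{-3}$. Thus, for some $c_1\asymp1$,
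\begin{equation}\label{eq:main}
\sum(\ell_{ij}(x)-\ell_{ij}(y))\le\alpha\sum(p^y-p)\tau+\alpha\sum(p-G)\tau-c_1\sum W\min(1,\tau^2).
\end{equation}

By \eqref{eq:exp} and \eqref{eq:tame}, $p^y-p=-\alpha\eta W\,\St u(b)+O(W\sigma^2\delta^2)$. By Lemma \ref{lem:rigid}(2) and \eqref{eq:sum}, the remainder contributes at most $L\delta^2\kappa^{\beta-1}\|e\|\le L\delta^{1+\beta}\|e\|$. With $u$ from Lemma \ref{lem:rigid}, equation \eqref{eq:normal} gives
\[
\langle\St u(b),\tau\rangle=\langle b,\tau\rangle+\langle\St u(b)-b,\ \tau-\St u\rangle .
\]
Since $\eta|\St u(b)-b|\lesssim\delta\sigma$, Lemma \ref{lem:rigid}(3) now yields
\[
\sum(p^y-p)\tau\le-\alpha\eta\langle b,\tau\rangle+L\delta^\beta(\|e^2\|+\delta\|e\|).
\]

Insert this into \eqref{eq:main}. Use \eqref{eq:gain} for the first term, Lemma \ref{lem:noise} for the second, \eqref{eq:e} for the third, and Lemma \ref{lem:close} for the left side. We obtain
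\begin{multline*}
\eta\sum W|\tau|+H\eta D\sum_{i\in\Heavy}e_i+\|e^2\|\\
\le L(\kappa^{1+\beta}+\eta^2)\|e\|+LH^{1-\beta/4}\eta D\sum_{i\in\Heavy}e_i+L(H^{-\beta}+\delta^\beta)\|e^2\|+Ln^{-100}.
\end{multline*}
Here $\kappa^{1+\beta}\le\eta^{1+\beta/2}$ and $\|e\|\lesssim\sum W|\tau|$. Each of the first three terms on the right is therefore at most half of its counterpart on the left. It follows that $\eta\sum W|\tau|\le Ln^{-100}$, so all entries of $e$ are at most $n^{-90}$.

Applying \eqref{eq:chain} to the whole circle gives one isometry $g$ such that every coordinate of $gx_i$ is within $n^{-80}$ of that of $y_i$. By \eqref{eq:tame}, the coordinate errors of $gx$ are $O(\delta)$. By \eqref{eq:tame} and \eqref{eq:cos}, $|\lambda_{ij}(x)-\lambda_{ij}(x^*)|\lesssim\delta(1+\lambda_{ij}(x^*))$ for all pairs, close ones included. So the edge probabilities have relative error $O(\delta)$. Both errors are at most $S^{-c/2}$ for large $n$. \hfill$\Box$

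\subsection{Proof of Corollary \ref{cor}}

We have $N=(D/n^{1-2T})^{\alpha}$. This is at least $D$ when $T\ge1/2$ and $D\ge1$, and at least $\log^Cn$ when $D\ge n^{1-2T}\log^Cn$. Theorem \ref{thm:pos} gives consistency in both cases. Uniform convergence of the coordinates and the law of large numbers give convergence of the empirical law.

For $T<1/2$, apply Theorem \ref{thm:neg} with $\rho=\min(\alpha,4)>2$. If $D=n^{o(1)}$ then $n^2h^\rho\to0$, and Pinsker's inequality with convexity gives the claim about total variation. If $T>1/3$ then $n^2h^\rho=N$, which is bounded when $D=O(n^{1-2T})$. \hfill$\Box$

\section{Conclusion}

For regular node distributions and $T>1/3$, maximum likelihood recovers a sparse hyperbolic embedding whenever any method can, apart from logarithmic factors in the degree. At subpolynomial degree the dividing line is $T=1/2$. Below it, the ambiguity in an embedding grows from the three-dimensional isometry group to the diffeomorphism group of the circle. A comparison of networks through their node densities must then either allow for that larger group or fix it by assumption.

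The positive result concerns the global maximizer with a known link, and says nothing about computing it. Its exponent $c_0$ is not optimized. It also requires a cutoff on the degrees, because rare hubs make the coefficients in Lemma \ref{lem:linear} rough. Whether the MLE is consistent for an untruncated power law with $\gamma<3$ or $T\ge1/2$, or at bounded degree, remains open.

\end{document}
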